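# Profit-Maximizing Multicast Pricing at Almost Every Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehta, Shenker and Vazirani price a multicast transmission by repeatedly giving each user the best price relative to the others. They prove geometric convergence for uniform and exponential utilities on sufficiently cheap trees. We multiply all edge costs by a common *tariff* and ask at which tariffs convergence can be slow. Suppose that the utilities are independent with finite means, and that no user is certain to buy at his monopoly price. We show that on every tree the iteration converges geometrically at almost every tariff, and that any null set of tariffs can be exceptional. The limit need not be optimal. However, given unit time access to the distributions and the single user optima, a coupled version of the iteration finds the optimum prices to within $\epsilon$, at almost every tariff, in time linear in $\log(1/\epsilon)$. Both upper bounds are quantitative.

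## 1 Introduction

A service provider sits at the root of a multicast tree, with a user at each of the other $n$ nodes. He knows the distribution of each user's utility but not its value. He posts one price per user, collects from those who accept, and pays for the edges needed to reach them. Mehta, Shenker and Vazirani [MSV03] posed the problem of choosing these prices to maximize the expected profit. They showed that an optimum pricing is a fixed point of a map, **REFINE**, which gives each user in turn the best price relative to the others. Their algorithm **SIMPLE-ITERATIONS** applies this map repeatedly.

They proved geometric convergence in two cases. In the first, the utilities are exponential with parameter $\lambda$, the edges have equal costs, and every path from the root costs less than $1/\lambda$. In the second, the utilities are uniform on $[0,1]$ and every such path costs at most a constant less than 1. They also reported fast convergence in simulations outside these cases.

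In both cases bandwidth is cheap. So let us fix the tree and the distributions, multiply every edge cost by a tariff $t$, and ask: *at which tariffs can pricing be slow?* One might expect a threshold beyond which nothing can be said. Instead, under a mild condition on the distributions, the slow tariffs have measure zero.

General methods give weaker guarantees. The profit is supermodular, so the algorithms of Bach [Bac19] and of Axelrod, Liu and Sidford [ALS20] apply under Lipschitz assumptions. They take time polynomial in $1/\epsilon$, and they approximate the profit rather than the prices. The map **REFINE** is monotone, and Chen et al. [CGLY26] find some fixed point of a monotone map on a grid in quasipolynomial time. But an arbitrary fixed point need not be optimal, and the greatest one is hard to find in general [EPRY20]. Our results are a form of smoothed analysis [ST04] in which only one number is perturbed. For general Lipschitz maps perturbed in all coordinates, Attias et al. [ADD+25] find approximate fixed points in expected time $2^{O(n)}\log(1/\epsilon)$.

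We borrow two ideas. The first is that a monotone function of a parameter can only rarely be steep. This is familiar in analysis as Struwe's monotonicity trick [Str88], and we use it through Riesz's maximal inequality [Rie32]. The second is that coupling many copies of a monotone system lets it escape bad fixed points. This is *spatial coupling* in coding theory [KRU11], and the same effect selects potential maximizers in the global games of Frankel, Morris and Pauzner [FMP03]. Our coupled recursion has the form studied by Yedla et al. [YJNP12], whose bounds depend on second derivatives and on an energy gap. Our weights and our analysis are different, and need neither.

**Results:** We assume that the utilities are independent with finite means, and that each user rejects his monopoly price with positive probability. The bounds involve two parameters. The first, $\Lambda$, is one plus the negative logarithm of the probability that all users reject their monopoly prices. It is at most $n+1$ for the two distributions above. The second, $P$, bounds the relevant prices. Sets of tariffs are measured by $\int dt/t$. As in [MSV03], evaluating a distribution or a single user optimum takes unit time.

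1. Outside a set of tariffs of measure $\delta$, **SIMPLE-ITERATIONS** come within $\epsilon$ of their limit in $O\big(\frac{\Lambda}{\delta}\log\frac{n\Lambda P}{\epsilon}\big)$ iterations (Theorem 4).
2. The factor $\Lambda/\delta$ is tight up to a constant, on instances with $\Lambda=\Theta(n)$ (Theorem 5). Geometric convergence can fail on any prescribed null set, and on a whole interval if the assumption on monopoly prices is dropped (Theorem 6).
3. Outside a set of tariffs of measure $\delta$, a coupled iteration finds the *optimum* prices to within $\epsilon$ in time $O\big(n(\frac{\Lambda}{\delta})^5\log\frac{n\Lambda P}{\epsilon}\big)$. It never returns a wrong answer (Theorem 10).
4. Every deterministic algorithm with this access to the distributions needs time polynomial in $1/\delta$, even for two users and constant $\epsilon$ (Theorem 11).

Section 2 sets up the problem. Section 3 treats the simple iterations and Section 4 the optimum. The lower bounds are proved in the appendix.

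## 2 The Profit Maximization Problem with a Tariff

Node $k$ is joined to its parent by an edge of length $c_k\ge0$, which costs $tc_k$ at tariff $t>0$. Let $T_k$ be the set of users in the subtree rooted at $k$, and let $d_i$ be the distance of user $i$ from the root. We assume $d_i>0$, since a user at distance zero can be priced separately.

The utilities $u_i\ge0$ are independent, with finite positive means. User $i$ accepts price $p$ with probability $x_i(p)=\Pr[u_i\ge p]$ and rejects it with probability $q_i(p)=1-x_i(p)$. If some prices are rejected with certainty, we allow just one of them (for the uniform distribution, the price 1).

**Definition 1** *The* single user optimum *$\Psi_i(z)$ at cost $z\ge0$ is a price maximizing $x_i(p)(p-z)$, with ties broken in any fixed way. The* monopoly price *is $\Psi_i(0)$.*

A maximizer exists because $x_i$ is upper semicontinuous and $p\,x_i(p)\to0$. We do not assume that $q_i$ or $\Psi_i$ is continuous. Evaluations of $q_i$ and $\Psi_i$ take unit time, as do real arithmetic, $\exp$ and $\ln$.

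**Lemma 1** *Suppose that $c>z$ and $v<\Psi_i(z)$, or that $c<z$ and $v>\Psi_i(z)$. Then at cost $c$ the price $\Psi_i(z)$ earns strictly more than the price $v$. In particular, $\Psi_i$ is nondecreasing.*

**Proof :** With $p=\Psi_i(z)$, the difference in earnings is
$$\big[x_i(p)(p-z)-x_i(v)(v-z)\big]+(c-z)\big(x_i(v)-x_i(p)\big).$$
Both terms are nonnegative. If the second vanishes, then $x_i(v)=x_i(p)$. This value is positive, as only one price is rejected with certainty. The first term is then $x_i(p)(p-v)\ne0$. $\square$

The expected profit of a price vector $\mathbf p$ is
$$\Pi_t(\mathbf p)=\sum_i p_i\,x_i(p_i)-t\,C(\mathbf p),\qquad C(\mathbf p)=\sum_k c_k\Big(1-\prod_{j\in T_k}q_j(p_j)\Big).$$
The expected length needed to connect $i$ to the subtree serving the other users is
$$m_i(\mathbf p)=\sum_{k:\,i\in T_k}c_k\prod_{j\in T_k\setminus\{i\}}q_j(p_j).$$
It does not depend on $p_i$, and, as in Lemma 1 of [MSV03],
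$$\Pi_t(\mathbf p)=x_i(p_i)\big(p_i-t\,m_i(\mathbf p)\big)+(\text{terms not involving }p_i).\tag{1}$$
Hence a price below $\Psi_i(0)$ is never better than $\Psi_i(0)$, and we discard such prices from now on. Our standing assumption is
$$q_i(\Psi_i(0))>0,\qquad i=1,\dots,n.\tag{2}$$
It holds, for example, whenever the support of each $u_i$ contains 0. It implies $0<m_i(\mathbf p)\le d_i$. Our two parameters are
$$\Lambda=1+\sum_i\ln\frac1{q_i(\Psi_i(0))},\qquad P=P(t)=1+\max_i\Psi_i(2td_i).$$

**Definition 2** *The* measure *of a set $B\subseteq(0,\infty)$ of tariffs is $\int_B dt/t$.*

The set of all tariffs has infinite measure. A tariff drawn uniformly from $[t_0,(1+\sigma)t_0]$ lies in a given set of measure $\delta$ with probability at most $(1+\sigma)\delta/\sigma$.

Vectors are compared coordinatewise, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and $|\cdot|$ is the $l_\infty$ norm. Throughout, $0<\delta\le1$ and $0<\epsilon\le\frac12$.

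## 3 The Simple Iterations

At tariff $t$ the algorithm of [MSV03] reads as follows. The inner loop is their map **REFINE**.

**SIMPLE-ITERATIONS**:
Set every price to $\infty$, with $q_i(\infty)=1$.
Repeat:
&emsp;for $i=1$ to $n$, set $p_i\leftarrow\Psi_i(t\,m_i(\mathbf p))$.

Let $\mathbf p^k(t)$ be the price vector after $k$ iterations. Each update is monotone in $\mathbf p$ and in $t$. So $\mathbf p^k(t)$ is nondecreasing in $t$ and nonincreasing in $k$, and it has a limit $\mathbf p^\infty(t)$. We call the convergence *geometric* if $|\mathbf p^k-\mathbf p^\infty|=O(\beta^k)$ for some $\beta<1$.

**Question A:** At which tariffs is the convergence geometric, and at what rate?

### 3.1 The Height of a Pricing

**Definition 3** *The* height *of a price vector is*
$$H(\mathbf p)=\sum_i\Big(\ln q_i(p_i)+\frac1n\cdot\frac{p_i}{1+p_i}\Big),$$
*where $p/(1+p)=1$ at $p=\infty$.*

The height is a sum of strictly increasing functions of one variable, and its values lie in $[1-\Lambda,1]$. It controls both the connection costs and the prices.

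**Lemma 2** *Let $\mathbf p\ge\mathbf p'$ and $\Delta=H(\mathbf p)-H(\mathbf p')$. Then*

*(a) $m_i(\mathbf p')\le m_i(\mathbf p)\le e^{\Delta}m_i(\mathbf p')$ for every $i$;*

*(b) if $\mathbf p$ is finite, $|\mathbf p-\mathbf p'|\le n(1+|\mathbf p|)^2\Delta$.*

**Proof :** The ratios $q_j(p_j)/q_j(p'_j)$ are at least 1, and their product is at most $e^\Delta$. Applying this to each term of $m_i$ gives (a). For (b), note that
$$\frac{p_i-p_i'}{(1+p_i)(1+p_i')}=\frac{p_i}{1+p_i}-\frac{p_i'}{1+p_i'}\le n\Delta.\qquad\square$$

The next lemma is Riesz's one-sided maximal inequality [Rie32]. We include a proof because our functions may have jumps.

**Lemma 3** *Let $h:\mathbf R\to\mathbf R$ be nondecreasing, with values in an interval of length $\Lambda$, and let $K>0$. For all $s$ outside a set of Lebesgue measure at most $\Lambda/K$,*
$$h(s+\rho)-h(s)\le K\rho\qquad\text{for every }\rho\ge0.$$

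**Proof :** Let $g(s)=\sup_{\rho\ge0}(h(s+\rho)-K\rho)$. The bad set is $\{g>h\}$. The function $g$ is nondecreasing, and $h\le g\le\sup h$. It is Lipschitz, because $g(s)\ge g(s+\rho)-K\rho$.

Suppose that $s$ is bad and $h$ is continuous at $s$. For small $\rho>0$ we have $h(s+\rho)<g(s)$. So increments smaller than $\rho$ do not affect the supremum, and $g(s)=g(s+\rho)-K\rho$. Thus $g'=K$ almost everywhere on the bad set. Since $\int g'\le\Lambda$, the lemma follows. $\square$

### 3.2 Convergence

If an iteration makes little progress, then at a slightly higher tariff the iterations would never get below the current prices. So little progress far from the limit means that the limit depends steeply on the tariff. By Lemma 3 this is rare.

**Theorem 4** *For any tree, any distributions satisfying (2), and any $\delta$, there is a set $B$ of tariffs of measure at most $\delta$ such that for all $t\notin B$ and all $k\ge1$,*
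$$|\mathbf p^k(t)-\mathbf p^\infty(t)|\le nP^2\Lambda\,(1+\delta/\Lambda)^{-k}.$$
*In particular, the convergence is geometric at almost every tariff.*

**Proof :** Define $h(s)=\lim_kH(\mathbf p^k(e^s))$. This function is nondecreasing, with values in $[1-\Lambda,1]$. Apply Lemma 3 with $K=\Lambda/\delta$, and let $B$ consist of the tariffs $e^s$ with $s$ bad. Fix $t=e^s\notin B$ and write
$$\eta_k=H(\mathbf p^k)-h(s),\qquad\rho=\eta_k-\eta_{k+1}.$$

When user $i$ is updated in iteration $k+1$, the current vector is at most $\mathbf p^k$. So Lemma 2(a) gives
$$p_i^{k+1}\le\Psi_i\big(t\,m_i(\mathbf p^k)\big)\le\Psi_i\big(te^{\rho}\,m_i(\mathbf p^{k+1})\big).$$
Therefore an update at tariff $te^\rho$ takes any vector above $\mathbf p^{k+1}$ to a vector above $\mathbf p^{k+1}$. The whole run at tariff $te^\rho$ thus stays above $\mathbf p^{k+1}$, and $H(\mathbf p^{k+1})\le h(s+\rho)$. It follows that
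$$\eta_{k+1}\le h(s+\rho)-h(s)\le K(\eta_k-\eta_{k+1}).$$
Since $\eta_0\le\Lambda$, we get $\eta_k\le\Lambda(1+1/K)^{-k}$.

For $j>k\ge1$ we have $1+|\mathbf p^k|\le P$, so Lemma 2(b) gives $|\mathbf p^k-\mathbf p^j|\le nP^2\eta_k$. Now let $j\to\infty$. $\square$

### 3.3 The Exceptional Tariffs

The next two theorems show that Theorem 4 is sharp. They are proved in Appendices A and B.

**Theorem 5** *For every even $n$ and every $\delta\le1/24$ there is an instance with $\Lambda=1+n\ln2$ and $P\le2$ in which, on a set of tariffs of measure at least $2\delta$,*
$$|\mathbf p^k-\mathbf p^\infty|\ge\tfrac18(1-24\delta/n)^k\qquad\text{for all }k\ge1.$$

**Theorem 6** *(a) For every set $E$ of tariffs of measure zero, there is a two user instance satisfying (2) in which the convergence is not geometric at any $t\in E$.*

*(b) There is a three user instance violating (2) in which the convergence is not geometric at any $t<1$.*

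So under (2), geometric convergence can fail throughout a given set of tariffs if and only if that set has measure zero.

## 4 A Fixed Point Method for the Optimum

The limit $\mathbf p^\infty$ can be suboptimal on a long interval of tariffs. Put $n>4$ uniform users behind one edge of length 1, with all other lengths zero. For $1\le t<n/4$ the iterations stop at price 1 and earn nothing, while the price $\frac12$ earns at least $n/4-t$.

**Question B:** At which tariffs can the optimum prices be found quickly?

### 4.1 Optimum Pricings

The monotonicity in the next lemma is an instance of Topkis's comparative statics [Top78].

**Lemma 7** *An optimum pricing exists at every tariff. If $\mathbf p$ is optimum at $t$ and $\mathbf p'$ is optimum at $t'>t$, then $\mathbf p\le\mathbf p'$.*

**Proof :** The profit is a continuous function of the pairs $(x_i(p_i),\,p_ix_i(p_i))$, which range over bounded sets. Take a maximum over the product of their closures. Replace each pair in turn by the pair of the price $\Psi_i(t\,m_i)$. By (1) this does not lower the value, so we obtain an optimum pricing.

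Let $D=C(\mathbf p\wedge\mathbf p')-C(\mathbf p)\ge0$. A product of nonnegative nondecreasing functions of separate variables is supermodular, so $C(\mathbf p')-C(\mathbf p\vee\mathbf p')\ge D$. The revenues cancel in
$$0\ge\Pi_t(\mathbf p\wedge\mathbf p')-\Pi_t(\mathbf p)+\Pi_{t'}(\mathbf p\vee\mathbf p')-\Pi_{t'}(\mathbf p')\ge(t'-t)D,$$
and hence $D=0$. Suppose $p_i'<p_i$. Since $m_i$ is always positive, $D=0$ forces $x_i(p'_i)=x_i(p_i)$, and this common value is positive. Raising $p_i'$ to $p_i$ then improves $\mathbf p'$, a contradiction. $\square$

### 4.2 A Ladder of Price Vectors

**Definition 4** *A* bracket *is a pair of price vectors $\mathbf a\le\mathbf b$ whose $i$th coordinates are values of $\Psi_i$, for every $i$. Its* width *is $H(\mathbf b)-H(\mathbf a)$.*

Fix a bracket of width $W>0$, a tariff $\tau$ and an integer $N\ge1$. Let $\gamma=W/N$ and $L=2N^2$. We keep a price vector $\mathbf r^\ell$, called a *rung*, for each integer $\ell$. The rungs with $\ell\le0$ are held at $\mathbf a$, and those with $\ell>L$ are held at $\mathbf b$.

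A user on rung $\ell$ sees each other user on a random nearby rung. Let $\xi_1,\dots,\xi_n$ be independent, with $\Pr[\xi_j=k]=\nu e^{-\gamma k}$ for $k=0,\dots,N-1$, where $\nu$ is the normalizing constant. Define
$$M_i^\ell=E\Big[m_i\Big(\big(r_j^{\,\ell+\xi_i-\xi_j}\big)_{j}\Big)\Big].$$
This expectation is computed exactly, so the following subroutine is deterministic.

**LADDER**$(\mathbf a,\mathbf b,\tau,N)$:
Set $\mathbf r^1=\dots=\mathbf r^L=\mathbf b$.
Repeat the following round until one round lowers $\sum_{\ell=1}^LH(\mathbf r^\ell)$ by at most $\gamma$:
&emsp;simultaneously for all $i$ and $1\le\ell\le L$, set $r_i^\ell\leftarrow\operatorname{median}\{a_i,\Psi_i(\tau M_i^\ell),b_i\}$.
Return a rung $\mathbf r^o$ with $o\in\{N,3N,\dots,L-N\}$ and $H(\mathbf r^{o+N})-H(\mathbf r^{o-N})\le\gamma$.

Such a rung exists, because the $N$ differences in the last line add up to at most $W$.

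**Lemma 8** **LADDER** *takes time $O(nN^5)$. Its final rungs are nondecreasing in $\ell$, and the values $M_i^\ell$ computed from them satisfy:*

*(a) $M_i^{\ell+1}\le e^\gamma M_i^\ell$ for all $\ell$;*

*(b) if $1\le\ell\le L$ and $r_i^\ell>a_i$, then $r_i^\ell=\Psi_i(z)$ for some $z\le\tau e^\gamma M_i^\ell$;*

*(c) if $1\le\ell\le L$ and $r_i^\ell<b_i$, then $r_i^\ell=\Psi_i(z)$ for some $z\ge\tau M_i^\ell$.*

**Proof :** The update is monotone. By induction, the rungs stay nondecreasing in $\ell$ and no price ever rises. The sum of the heights can fall by at most $LW$, so there are at most $LN+1$ rounds.

Let $\mu_i^\theta=E\big[m_i\big((r_j^{\theta-\xi_j})_j\big)\big]$. Since $m_i$ ignores coordinate $i$, conditioning on $\xi_i$ gives
$$M_i^\ell=\nu\sum_{k=0}^{N-1}e^{-\gamma k}\mu_i^{\ell+k}.\tag{3}$$
By independence, $\mu_i^\theta$ is given by the formula for $m_i$ with $q_j(p_j)$ replaced by $\nu\sum_ke^{-\gamma k}q_j(r_j^{\theta-k})$. For fixed $\theta$, all $n$ values take one pass up the tree, to form the subtree products, and one pass down. Each sliding geometric sum is updated in constant time. So a round takes time $O(nL)$, and the total is $O(nN^5)$.

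Every $\mu_i^\theta$ lies between $m_i(\mathbf a)$ and $m_i(\mathbf b)\le e^{\gamma N}m_i(\mathbf a)$. By (3),
$$e^{-\gamma}M_i^{\ell+1}-M_i^\ell=\nu\big(e^{-\gamma N}\mu_i^{\ell+N}-\mu_i^\ell\big)\le0,$$
which is (a).

For every outcome of the $\xi_j$, the last round lowered the height of $(r_j^{\ell+\xi_i-\xi_j})_j$ by at most $\gamma$. So by Lemma 2(a), $r_i^\ell$ is the median of $a_i$, $\Psi_i(z_0)$ and $b_i$ for some $z_0\in[\tau M_i^\ell,\ \tau e^\gamma M_i^\ell]$. If $r_i^\ell>a_i$, then either $r_i^\ell=\Psi_i(z_0)$ or $r_i^\ell=b_i<\Psi_i(z_0)$. In the second case $b_i=\Psi_i(z)$ for some $z<z_0$. This proves (b), and (c) is symmetric. $\square$

The next lemma compares the returned rung with global optima. The idea is to walk from an optimum pricing along the ladder, in a random order chosen so that every step gains in expectation.

**Lemma 9** *Let $\mathbf r^o$ be the output of* **LADDER**$(\mathbf a,\mathbf b,\tau,N)$*, and let $\mathbf p^*$ be optimum at tariff $t$.*

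*(a) If $t\ge\tau e^{4\gamma}$ and $\mathbf p^*\ge\mathbf a$, then $\mathbf p^*\ge\mathbf r^o$.*

*(b) If $t\le\tau e^{-4\gamma}$ and $\mathbf p^*\le\mathbf b$, then $\mathbf p^*\le\mathbf r^o$.*

**Proof :** (a) Let $\mathbf v^\ell=\mathbf p^*\vee\mathbf r^{\min(\ell,o)}$. This equals $\mathbf p^*$ for $\ell\le0$ and $\mathbf p^*\vee\mathbf r^o$ for $\ell\ge o$. For $0\le\ell<o$, let *move* $(i,\ell)$ change the price of user $i$ from $v_i^\ell$ to $v_i^{\ell+1}$. Start at $\mathbf p^*$ and make all the moves in increasing order of $\ell+\xi_i$, breaking ties by $i$. The walk always ends at $\mathbf p^*\vee\mathbf r^o$, so the total change in $\Pi_t$ is at most zero.

Fix a move $(i,\ell)$ that really changes the price, and let $\bar m$ be the expected value of $m_i$ at the moment it is made. Write $\lambda_j=\ell+\xi_i-\xi_j$. At that moment user $j$ has made all his moves of index less than $\lambda_j$, so his price is at least
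$$v_j^{\lambda_j}\ge r_j^{\min(\lambda_j,o)}.$$
Since $\lambda_j\le o+N$, the heights of $(r_j^{\lambda_j})_j$ and $(r_j^{\min(\lambda_j,o)})_j$ differ by at most $H(\mathbf r^{o+N})-H(\mathbf r^o)\le\gamma$. Lemmas 2(a) and 8(a) give
$$\bar m\ge e^{-\gamma}M_i^\ell\ge e^{-2\gamma}M_i^{\ell+1}.$$
The new price is $r_i^{\ell+1}$, and it exceeds $a_i$. By Lemma 8(b) it equals $\Psi_i(z)$ for some
$$z\le\tau e^\gamma M_i^{\ell+1}<t\bar m.$$

The old and new prices are not random, and (1) is affine in $m_i$. So the expected change in $\Pi_t$ at this move is the change in single user earnings at cost $t\bar m$. By Lemma 1 it is strictly positive. As the total change is at most zero, no move really changes a price. Hence $\mathbf p^*\vee\mathbf r^o=\mathbf p^*$.

(b) Let $\mathbf v^\ell=\mathbf p^*\wedge\mathbf r^{\max(\ell,o)}$, which equals $\mathbf p^*$ for $\ell>L$. For $o\le\ell\le L$, move $(i,\ell)$ now changes $v_i^{\ell+1}$ to $v_i^\ell$. Make the moves in decreasing order of $\ell+\xi_i$, ending at $\mathbf p^*\wedge\mathbf r^o$.

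At move $(i,\ell)$ the price of user $j$ is at most $r_j^{\max(\lambda_j+1,o)}$, where $\lambda_j+1\ge o-N$. As before,
$$\bar m\le e^\gamma M_i^{\ell+1}\le e^{2\gamma}M_i^\ell.$$
If the move really changes the price, then the new price is $r_i^\ell<b_i$. By Lemma 8(c) it equals $\Psi_i(z)$ for some $z\ge\tau M_i^\ell>t\bar m$. By Lemma 1 the move gains in expectation. So there is no such move, and $\mathbf p^*\wedge\mathbf r^o=\mathbf p^*$. $\square$

### 4.3 Convergence

Two ladders, at tariffs just below and just above $t$, turn a bracket around the optimum into a narrower one.

**LADDER-ITERATIONS**$(t,\epsilon)$:
Set $a_i=\Psi_i(0)$ and $b_i=\Psi_i(2td_i)$ for all $i$, and set $N=1$.
While $|\mathbf b-\mathbf a|>\epsilon$:
&emsp;Let $W$ be the width of $(\mathbf a,\mathbf b)$ and $\gamma=W/N$.
&emsp;$\mathbf a'\leftarrow$ **LADDER**$(\mathbf a,\mathbf b,te^{-4\gamma},N)$
&emsp;$\mathbf b'\leftarrow$ **LADDER**$(\mathbf a,\mathbf b,te^{4\gamma},N)$
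&emsp;If the width of $(\mathbf a',\mathbf b')$ exceeds $W/2$, double $N$.
&emsp;Replace $(\mathbf a,\mathbf b)$ by $(\mathbf a',\mathbf b')$.
Return $\mathbf b$.

**Theorem 10** *For any tree and any distributions satisfying (2):*

*(a) Whenever* **LADDER-ITERATIONS** *halts, its output is within $\epsilon$ of every optimum pricing at tariff $t$.*

*(b) It halts at all but countably many tariffs.*

*(c) For every $\delta$ there is a set of tariffs of measure at most $\delta$ outside which it halts, for every $\epsilon$, in time*
$$O\Big(n\,(\Lambda/\delta)^5\log\frac{n\Lambda P}{\epsilon}\Big).$$

**Proof :** We claim that the bracket always contains every optimum pricing $\mathbf p^*$ at tariff $t$. By (1), $p_i^*$ is a best single user price at cost $t\,m_i(\mathbf p^*)<2td_i$. So Lemma 1 puts $\mathbf p^*$ in the initial bracket. If $\mathbf a\le\mathbf p^*\le\mathbf b$, then Lemma 9(a) gives $\mathbf p^*\ge\mathbf a'$ and Lemma 9(b) gives $\mathbf p^*\le\mathbf b'$. Thus $(\mathbf a',\mathbf b')$ is a bracket containing $\mathbf p^*$, and it lies inside the old one. This proves the claim and (a).

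Choose an optimum $\mathbf p^*(t)$ at each tariff, and let $h^*(s)=H(\mathbf p^*(e^s))$. By Lemma 7, $h^*$ is nondecreasing, and $\mathbf p^*(te^{8\gamma})\ge\mathbf p^*(t)\ge\mathbf a$. So Lemma 9(a), applied to the second ladder, gives $\mathbf b'\le\mathbf p^*(te^{8\gamma})$. Likewise Lemma 9(b), applied to the first, gives $\mathbf a'\ge\mathbf p^*(te^{-8\gamma})$. With $s=\ln t$, the new width $W'$ therefore satisfies
$$W'\le h^*(s+8\gamma)-h^*(s-8\gamma).\tag{4}$$
By Lemma 2(b), the algorithm halts once the width is at most $\epsilon/(nP^2)$. The initial width is at most $\Lambda$, so only $O(\log(n\Lambda P/\epsilon))$ passes of the loop can halve it.

Suppose that the algorithm never halts. Then $N\to\infty$ and $\gamma\to0$, while the width stays above $\epsilon/(nP^2)$. By (4), $h^*$ has a jump at $s$. There are only countably many jumps, which proves (b).

For (c), apply Lemma 3 with $K=2\Lambda/\delta$ to both $h^*(s)$ and $-h^*(-s)$. Outside a set of tariffs of measure $\delta$, (4) gives $W'\le16K\gamma=16KW/N$. So once $N\ge32K$ every pass halves the width, and $N$ never exceeds $64K$. By Lemma 8, each halving pass takes time $O(nK^5)$. The times of the doubling passes form a geometric series, with sum $O(nK^5)$. $\square$

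Thus the optimum prices, and not only the profit, can be approximated geometrically at almost every tariff. At these tariffs this answers Question 2 of [MSV03], which asks for a fast method of finding the optimum. For general distributions the exceptional set cannot be removed. The proof is in Appendix C.

**Theorem 11** *Consider a deterministic algorithm that accesses the distributions only by evaluating $q_i$ and $\Psi_i$. Suppose that on every two user instance with $\Lambda\le3$ and $P\le2$, at all tariffs outside a set of measure $\delta$, it finds a vector within $1/20$ of an optimum pricing using at most $Q$ evaluations. Then $Q=\Omega(\delta^{-1/2})$ as $\delta\to0$.*

## 5 Discussion

The proofs in [MSV03] show that **REFINE** is a contraction, which cannot hold once it has several fixed points. Comparing nearby tariffs avoids this obstacle. It gives an explanation for the speed seen in simulations, although it promises nothing at any one prescribed tariff.

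The argument of Theorem 4 applies to other monotone iterations. Let $f:[0,1]^n\to[0,1]^n$ be any monotone map. For $s\ge0$, iterate $\mathbf y\mapsto\mathbf 1\wedge(f(\mathbf y)+s\mathbf 1)$ from $\mathbf 1$. If the step from $\mathbf y^k$ has $l_1$ length $\rho$, then the run with parameter $s+\rho$ stays above $\mathbf y^k$. Apply Lemma 3 to the sum of the coordinates of the limit. For all $s$ outside a set of Lebesgue measure $\delta$, the $l_1$ distance to the limit after $k$ steps is then at most $n(1-\delta/n)^k$. For continuous $f$ this limit is the greatest fixed point of the shifted map.

Two questions remain. The best dependence on $\delta$ for finding the optimum lies between $\delta^{-1/2}$ and $\delta^{-5}$, and we have not determined it. Also, assumption (2) cannot be dropped from Theorem 4, but we do not know whether it is needed for finding the optimum.

## A Proof of Theorem 5

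A *pair of length $c$* consists of two users, the first joined to the root by an edge of length $c$ and the second joined to the first by an edge of length zero. Suppose that both have the same distribution. Then the rejection probabilities set by successive updates, two per iteration, satisfy
$$y_0=1,\qquad y_{j+1}=q\big(\Psi(tc\,y_j)\big).\tag{5}$$

For $0\le\sigma\le\frac18$, let $D_\sigma$ be the equal mixture of the uniform distributions on $[0,\frac14]$ and on $[\frac34-\sigma,1-\sigma]$. We allow prices up to $1-\sigma$. A price below $\frac34-\sigma$ brings less revenue than $\frac34-\sigma$ and is accepted at least as often, so it is never optimal. On the upper interval $x(p)=2(1-\sigma-p)$. Hence
$$q(\Psi(z))=\operatorname{median}\{\tfrac12,\ \sigma+z,\ 1\}.$$

Take $\sigma=6\delta/n$, and suppose $1-2\sigma\le tc\le1-\frac43\sigma$. Then $y_*=\sigma/(1-tc)$ lies in $[\frac12,\frac34]$, and (5) gives
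$$y_j-y_*=(tc)^j(1-y_*)\ge\tfrac14(1-2\sigma)^j.$$
The error in a price is half the error in its rejection probability. After $k$ iterations it is therefore at least $\frac18(1-2\sigma)^{2k}\ge\frac18(1-24\delta/n)^k$.

These tariffs form an interval of measure at least $2\sigma/3$ inside $[\frac{3}{4c},\frac1c]$. Attach $n/2$ pairs to the root, with lengths $1,2,4,\dots$. The pairs do not interact, and their intervals are disjoint. The total measure is at least $n\sigma/3=2\delta$. $\square$(Theorem 5)

## B Proof of Theorem 6

We first build a distribution with a prescribed response to cost.

**Lemma 12** *Let $X:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $X(z)=\Theta(z^{-2})$ as $z\to\infty$. Let $\pi(z)=\int_z^\infty X$. There is a distribution of finite mean with $x(\Psi(z))=X(z)$ and $\Psi$ continuous, such that for $z<z'$,*
$$\Psi(z')-\Psi(z)\ge\pi(z')\big(X(z)-X(z')\big).\tag{6}$$

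**Proof :** Let $\psi(z)=z+\pi(z)/X(z)$. From $\pi(z)\le\pi(z')+X(z)(z'-z)$ we get
$$\psi(z')-\psi(z)\ge\pi(z')\Big(\frac1{X(z')}-\frac1{X(z)}\Big).$$
So $\psi$ satisfies (6), and is continuous and strictly increasing. Define $\Pr[u\ge\psi(z)]=X(z)$, and put the remaining mass at 0. As $\psi(z)=\Theta(z)$ for large $z$, the mean is finite.

At cost $c$ the price $\psi(z)$ earns $\pi(z)+X(z)(z-c)$. This is the tangent at $z$ to the strictly convex function $\pi$, evaluated at $c$. So it has its maximum $\pi(c)>0$ exactly at $z=c$. Positive prices below $\psi(0)$ are worse than $\psi(0)$, and the price 0 earns at most zero. Hence $\Psi=\psi$. $\square$

*Part (a).* For $j\ge1$ choose an open set $U_j\supseteq\ln E$ of Lebesgue measure at most $2^{-j}$. Let
$$h(s)=-\int_s^\infty e^{-2|w|}\Big(1+\sum_j\mathbf 1_{U_j}(w)\Big)dw.$$
This function is bounded, negative, continuous and strictly increasing. Its derivative is $+\infty$ on $\ln E$, and $|h(s)|=\Theta(e^{-2s})$ as $s\to\infty$.

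The map $s\mapsto s+h(s)$ is an increasing bijection of $\mathbf R$. So we can define $X$ by
$$1-X\big(e^{s+h(s)}\big)=e^{h(s)},$$
and by continuity at 0. Then $X$ satisfies the hypotheses of Lemma 12, and $X(0)<1$ gives (2).

Take a pair of length 1 with this distribution, at a tariff $t=e^s\in E$. Write $s+\ln y_j=s'+h(s')$. Then (5) says that $\ln y_{j+1}=h(s')$, so $s'=s+\ln y_j-\ln y_{j+1}$. With $\eta_j=\ln y_j-h(s)$ this becomes
$$\eta_{j+1}=h(s+\eta_j-\eta_{j+1})-h(s).$$
Since $\eta_0>0$ and $h$ is strictly increasing, this equation forces $0<\eta_{j+1}<\eta_j$ for all $j$. The differences $\eta_j-\eta_{j+1}$ tend to zero, and by continuity so does $\eta_j$. Since $h'(s)=+\infty$, the ratio $\eta_{j+1}/(\eta_j-\eta_{j+1})$ tends to infinity. That is, $\eta_{j+1}/\eta_j\to1$.

By (6), the price set in update $j$ exceeds its limit by at least
$$\pi(t)\big(y_j-e^{h(s)}\big)\ge\pi(t)\,e^{h(s)}\eta_j.$$
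So the convergence is not geometric.

*Part (b).* Put three users behind one edge of length 1, with the other lengths zero. Users 1 and 2 are uniform on $[\frac12,1]$, so for them $q(\Psi(z))=\min\{1,z\}$. User 3 is given by Lemma 12, with $X(0)=\frac12$ and $X(z)=\frac12-1/\ln(1/z)$ for small $z>0$.

Let $t<1$. Each update of user 1 or 2 sets his rejection probability to that of the other, multiplied by a factor in $[t/2,t]$. So the cost $z_k$ seen by user 3 in iteration $k$ tends to zero, with $\ln(1/z_k)=O(k)$. By (6), his price exceeds its limit by $\Omega(1/k)$. $\square$(Theorem 6)

## C Proof of Theorem 11

Let $\delta$ be small, $w=21\delta$, and $J=(1,e^{4\delta}]$. The interval $J$ has measure $4\delta$, and $t-1\le5\delta$ on it.

The *base instance* is a pair of length 1 with the distribution $D_0$ of Appendix A. For prices in $[\frac34,1]$ we have $q_i=2p_i-1$, and
$$\Pi_t=-\tfrac12(q_1-q_2)^2-(t-1)(1-q_1q_2).$$
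For $t\in J$ its only optimum is $(1,1)$, with profit zero.

For $v\in[\frac{13}{16},\frac78]$, obtain the instance $I_v$ by moving the mass of user 1 in $[v-w,v)$ to the point $v$. In $I_v$ the pricing $(v,v-w)$ has $q_1=q_2$, and for $t\in J$ it earns at least $w/4-5\delta>0$. Pricings with $p_1>v$ still earn at most zero. So every optimum of $I_v$ has $p_1\le\frac78$, and no output is correct for both instances.

An evaluation of $q_1(p)$ distinguishes the two instances only if $|p-v|\le w$. Now consider an evaluation of $\Psi_1(z)$. In the base instance the single user earnings have second derivative $-4$ on $[\frac34,1]$, so $v$ earns at least $2(v-\Psi(z))^2$ less than $\Psi(z)$. The modification raises the earnings of $v$ by at most $2w$, and every other affected price is then worse than $v$. So the answer is unchanged unless $|\Psi(z)-v|\le\sqrt w$. In particular the monopoly price is unchanged, and all these instances have $\Lambda=1+2\ln2\le3$ and $P\le2$.

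Choose $k=\lfloor1/(48\sqrt w)\rfloor$ values of $v$, spaced $3\sqrt w$ apart. Each evaluation distinguishes the base instance from at most one of these $I_v$. On a subset of $J$ of measure at least $3\delta$, the algorithm solves the base instance with at most $Q$ evaluations. If $Q\le k/2$, then by averaging some $v$ goes undetected on a part of this subset of measure at least $3\delta/2$. At those tariffs the algorithm gives the same output on $I_v$, where it is wrong. This contradicts the hypothesis, so $Q>k/2=\Omega(\delta^{-1/2})$. $\square$(Theorem 11)
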